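# Nearly sharp error bounds for realizable moment closures along regular trajectories of nonsmooth systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study moment closures for ordinary differential equations with a discontinuous right-hand side of linear growth and a normally distributed initial value of standard deviation $\sigma\le1$. A closure of order $N$ is any curve of probability distributions that satisfies the moment equations up to degree $N$. Continual approximation by a normal distribution is an example with $N=2$. We assume that the nominal trajectory is regular: near each of its points, the system either crosses the switching surfaces transversally or is one-sided Lipschitz in a suitable metric. This allows sliding, exit from sliding and any number of modes. We prove that, once $N$ exceeds a system-dependent power of $\log(1/\sigma)$, every closure has Wasserstein error at most $\sigma/\sqrt N$, up to logarithmic factors and a Gaussian tail term. Scalar examples show that the error of the mean can attain this rate, and that no fixed order guarantees an error $O(\sigma)$ at a switch where the speed increases. We also give a regular system with four modes for which the error of the normal closure does not vanish as $\sigma\to0$.

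*Keywords:* nonsmooth dynamics, moment closure, Filippov systems, uncertainty propagation, error bounds

## 1. Introduction

The subject of this paper is the initial value problem

$$
\dot x\in F(x),\qquad x(0)=x_0\sim\mathcal N(\mu_0,\sigma^2I),\qquad t\in[0,T], \tag{1}
$$

with $0<\sigma\le1$. Here $F$ is the Filippov convexification [1] of a measurable map $f\colon\mathbb R^n\to\mathbb R^n$ with $|f(x)|\le C(1+|x|)$. We fix a solution $\bar x$ with $\bar x(0)=\mu_0$ and call it the nominal trajectory.

The moments of $x(t)$ obey differential equations that are not closed. A closure evaluates their right-hand sides with a surrogate distribution. Messerer, Baumgärtner, Nurkanović and Diehl [2] use a normal distribution for this purpose and call the procedure normalization. For two affine modes they obtain explicit smooth equations for mean and covariance, which can be used in stochastic optimal control without switch detection. They trace the error to the neglected higher moments, and leave open both an error analysis and the case of arbitrarily many modes. Behind these problems is a question that does not depend on the surrogate: how many moment equations are needed to determine a distribution that meets a discontinuity?

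Linearized propagation through switches, based on the saltation matrix, is surveyed in [3], and moment closures are reviewed in [4]. Higher moments have been used for constrained dynamics by Souaiby, Tanwani and Henrion [5], and for stochastic hybrid systems by Iwasaki et al. [6]. Convergence results exist for a quadrature-based moment filter [7], for linear closures of kinetic equations [8], and for a class of closures of uniformly elliptic diffusions on the torus [9]. Rates for polynomial relaxations of optimal control problems with polynomial dynamics were obtained in [10]. When all moment equations hold, the superposition principle [11, Thm. 8.2.1] leads to a representation by exact trajectories. We are not aware of an earlier rate for discontinuous dynamics that holds for every realizable closure.

### 1.1. Contribution and outline

Put $\ell=3+\log(N/\sigma)$. Our main result, Theorem 4, shows that if $\bar x$ is regular and $N\ge\ell^\beta$, then every closure of order $N$ has 1-Wasserstein error at most

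$$
\ell^\beta\Big(\frac{\sigma}{\sqrt N}+e^{-c/\sigma^2}\Big)
$$

throughout $[0,T]$. The constants $\beta$ and $c$ depend on the system, but not on the closure. Thus, as $\sigma\to0$, an order polylogarithmic in $1/\sigma$ makes the error small compared with the uncertainty itself.

Three further results show the limits of this statement.

- The rate $\sigma/\sqrt N$ cannot be improved, even for the mean (Theorem 1).
- The threshold on $N$ cannot be replaced by a constant, even for one scalar switch (Theorem 2).
- Normalization can have an error of order one when $\bar x$ passes transversally through an intersection of two switching surfaces (Theorem 3).

Sections 2 and 3 introduce regular points and closures. Section 4 treats scalar piecewise constant systems and Section 5 treats an intersection. The main result is proved in Section 6 and applied to chance constraints in Section 7. Section 8 concludes.

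### 1.2. Notation

The standard normal density and distribution function are $\phi$ and $\Phi$. For random vectors, $W_1(X,Y)$ is the supremum of $\mathbb Eg(X)-\mathbb Eg(Y)$ over all 1-Lipschitz $g$. We write $\|g\|=\max\{\sup|g|,\operatorname{Lip}g\}$. For a function $u(t,x)$, let $\mathcal Du=\partial_tu+\nabla u^\top v$. Inequalities for $\mathcal Du$ are meant for almost every $t$ and all $v\in F(x)$.

Unless stated otherwise, $c,C>0$ may depend on $n$, $f$, $\mu_0$, $T$ and on fixed compact sets, but not on $\sigma$, $N$ or the closure.

## 2. Regular points of a discontinuous right-hand side

We use the following facts from [1, §7]. Solutions of (1) exist on $[0,T]$. Those starting in a compact set form a compact subset of $C([0,T])$. A uniform limit of curves with $\dot y(t)\in F(\xi(t))$ and $\sup|\xi-y|\to0$ is a solution. If solutions are not unique, $x(t)$ denotes any measurable selection.

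### 2.1. Crossing points and dissipative points

**Definition 1.** A point $x^*$ is *regular* if it has a neighborhood $U$ with one of the following properties.

1. *Crossing.* There are $C^1$ functions $\psi_1,\dots,\psi_m$ vanishing at $x^*$ and Lipschitz fields $f_s$, $s\in\{-1,1\}^m$, such that $f=f_s$ where the $\psi_j$ have the signs $s$. Moreover, $\nabla\psi_j(x^*)^\top f_s(x^*)>0$ for all $j$ and $s$.
2. *Dissipative.* There are a constant $L$ and a Lipschitz field $M$ of symmetric positive definite matrices such that
$$
(x-y)^\top M(y)(v-w)\le L|x-y|^2\quad\text{for all }x,y\in U,\ v\in F(x),\ w\in F(y). \tag{2}
$$

A solution is regular if all its points are regular.

Crossing points correspond to the event-selected vector fields of [12]. A point near which $f$ is Lipschitz is dissipative. The dissipative points form an open set, and so do the regular points. We always take $U$ to be a sufficiently small ball.

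**Example 1 (Two modes).** Let $f=f_1$ for $\psi<0$ and $f=f_2$ for $\psi>0$, with $f_1$, $f_2$ and $\nabla\psi$ Lipschitz. Put $a_i=\nabla\psi^\top f_i$. A point of the switching surface is regular whenever Filippov's uniqueness condition [1, §10] holds there, that is, $a_1>0$ or $a_2<0$.

If $a_1\le a_2$, the two numbers have the same sign, and we have a crossing point for $\psi$ or $-\psi$. If $a_1>a_2$, put $\Delta=f_2-f_1$ and

$$
M=\frac{\nabla\psi\nabla\psi^\top}{a_1-a_2}+I-\frac{\Delta\Delta^\top}{|\Delta|^2}.
$$

This matrix is positive definite and $M\Delta=-\nabla\psi$. Let $\theta_x,\theta_y\in[0,1]$ be the weights of $f_2$ in $v$ and $w$. The left side of (2) equals $-(\psi(x)-\psi(y))(\theta_x-\theta_y)+O(|x-y|^2)$, and the first term is nonpositive.

Both nondegenerate switching cases of [2] are therefore regular. So is an exit from sliding at which exactly one $a_i$ vanishes.

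**Example 2 (Many modes).** If $f$ is one-sided Lipschitz, every point is dissipative with $M=I$. This includes $f=f_0-\nabla V$ with $f_0$ Lipschitz and $V$ convex, and allows sliding on intersections of any codimension.

### 2.2. Perturbed solutions

Let $y$ be a solution near a dissipative point, and put $q(t,x)=(x-y(t))^\top M(y(t))(x-y(t))$. By (2),

$$
\mathcal Dq\le Cq\quad\text{on }U. \tag{3}
$$

Solutions in $U$ are thus forward unique and depend Lipschitz continuously on the initial value. At crossing points we need a stronger estimate.

A *$\delta$-polygon* is a continuous curve consisting of finitely many segments with the following property. Each segment has a constant velocity $v\in F(\xi)$ for some $\xi$, and the closed segment lies in the open $\delta$-ball around $\xi$.

**Lemma 1.** *Let $U$ be a small ball around a crossing point. Let $x$ be a solution and $y$ a $\delta$-polygon, both on an interval $[0,\theta]$ with $\theta\le1$. If $x$ and the $\delta$-neighborhood of $y$ stay in $U$, then*

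$$
|y(t)-x(t)|\le C\big(|y(0)-x(0)|+\delta\big).
$$

*The same holds with $\delta=0$ if $y$ is a solution.*

*Proof.* Write $\dot y\in F(\xi)$ with $|\xi-y|\le\delta$, and put $e(t)=\delta+\max_{[0,t]}|y-x|$. Since $U$ is small, all $\psi_j(x(t))$ and $\psi_j(y(t))$ increase at a rate of at least $c$.

Call $t$ a mismatch time for $j$ if $\psi_j(x(t))\psi_j(\xi(t))\le0$, and let $t_j$ be the infimum of these times. At $t_j$, both $|\psi_j(x)|$ and $|\psi_j(y)|$ are at most $Ce(t_j)$. Hence all mismatch times for $j$ lie in $[t_j,t_j+Ce(t_j)]$.

At mismatch times $|\dot y-\dot x|\le C$. At all other times $x$ and $\xi$ lie in the same mode, so $|\dot y-\dot x|\le Ce$. Gronwall's inequality gives

$$
e(t)\le C\Big(e(0)+\sum_{j:\,t_j<t}e(t_j)\Big).
$$

Induction over the at most $m$ times $t_j$, in increasing order, finishes the proof. ∎

In particular, a regular solution is the only solution with its initial value.

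## 3. Moment closures of arbitrary order

**Definition 2.** Let $N\ge2$ be even. A *closure of order $N$* is a measurable family of laws of random pairs $(X_t,V_t)$, $t\in[0,T]$, such that $\sup_t\mathbb E|X_t|^N<\infty$, $V_t\in F(X_t)$ almost surely for almost every $t$, and

$$
\mathbb Ep(X_t)=\mathbb Ep(x_0)+\int_0^t\mathbb E\big[\nabla p(X_s)^\top V_s\big]\,ds \tag{4}
$$

for every $t$ and every polynomial $p$ of degree at most $N$.

The moments belong to actual probability distributions, which is what *realizable* means. Nothing other than (4) links the laws at different times.

**Example 3.** The exact solution is a closure of every order. Normalization with exact expectations [2, Eq. (17)] is a closure of order two. Maximum entropy closures [13] are covered as long as they exist. One may also propagate a distribution exactly and replace it, at any finite set of times, by another one with the same moments up to degree $N$. Our bounds do not depend on the number of replacements.

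### 3.1. Moment bounds

By the product rule, (4) extends to polynomials with Lipschitz time-dependent coefficients, with $\mathcal Dp$ as the integrand. For even $k\le N$ put

$$
Z_t=X_t-\bar x(t),\qquad m_k(t)=\mathbb E|Z_t|^k,\qquad s_k=m_k^{1/k}.
$$

Since $|V_t-\dot{\bar x}|\le C(1+|Z_t|)$, we have $\dot m_k\le Ck(m_k^{1-1/k}+m_k)$. Consequently

$$
s_k(0)\le\sigma\sqrt{n+k},\qquad s_k(t_1)\le C\big(s_k(t_0)+t_1-t_0\big)\quad(t_0\le t_1), \tag{5}
$$

with $C$ independent of $k$.

**Proposition 1.** *If $\bar x(t)$ is dissipative for all $t\in[t_0,t_1]$, then $s_k\le Cs_k(t_0)$ on this interval, with $C$ independent of $k$. If this is the case on $[0,T]$, every closure of order two satisfies*

$$
|\mathbb EX_t-\bar x(t)|^2+\operatorname{tr}\operatorname{cov}X_t\le C\sigma^2 .
$$

*Proof.* Divide the interval into finitely many pieces, on each of which $\bar x$ stays in a compact subset of one neighborhood $U$. Take $y=\bar x$ in (3). Outside $U$ we have $|x-\bar x|\ge c$, and hence $|v-\dot{\bar x}|\le C|x-\bar x|$. So (3) holds on all of $\mathbb R^n$. Apply (4) to $q^{k/2}$ and use Gronwall's inequality. ∎

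### 3.2. Nonpolynomial test functions

In the rest of this section, $k\le N$ is even, $s_k\le R$ on $[t_0,t_1]$, and $r$ is an integer with $1\le r\le k$.

**Lemma 2.** *Let $e^3\sqrt n\,R/k\le h\le1$. Let $u$ be Lipschitz on $[t_0,t_1]\times\mathbb R^n$ and vanish for $|x|>D$. Suppose that $u(t,\cdot)$ for every $t$, and $\partial_tu(t,\cdot)$ for almost every $t$, have continuous derivatives of each order $i\le r+n+2$ bounded by $Ah^{-i}$. Put*

$$
\mathcal E=CAD^n(1+R)h^{-n-1}e^{-r}.
$$

*(a) If $\mathcal Du\ge0$, then $\mathbb Eu(t_1,X_{t_1})\ge\mathbb Eu(t_0,X_{t_0})-\mathcal E$.*

*(b) If $t_0=0$, then $|\mathbb Eu(0,X_0)-\mathbb Eu(0,x_0)|\le\mathcal E$.*

*Proof.* Write $u=\int a(t,\omega)e^{i\omega^\top z}d\omega$ with $z=x-\bar x(t)$, and put $\Omega=e\sqrt n/h$. Integration by parts in the direction of the largest coordinate of $\omega$ gives

$$
|a|+\frac{|\partial_ta|}{1+|\omega|}\le CAD^n\cdot
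\begin{cases}1,&|\omega|\le\Omega,\\ e^{-r}(\Omega/|\omega|)^{n+2},&|\omega|>\Omega.\end{cases}
$$

Define a polynomial $p$ by restricting the integral to $|\omega|\le\Omega$ and replacing the exponential by its Taylor polynomial of degree $k-1$. The Taylor remainder is at most $|\omega^\top z|^k/k!$, and its gradient is at most $|\omega||\omega^\top z|^{k-1}/(k-1)!$. Since $\Omega R\le k/e^2$,

$$
\frac{(\Omega R)^k}{k!}\le e^{-k},\qquad\frac{(\Omega R)^{k-1}}{(k-1)!}\le e^{2-k}.
$$

Now use $s_k\le R$ and $|V_t-\dot{\bar x}|\le C(1+|Z_t|)$, and integrate over both frequency ranges. This bounds $\mathbb E|u-p|$ and $\mathbb E|\mathcal D(u-p)|$ by expressions of the form $\mathcal E$. Part (a) follows from (4) for $p$. Part (b) follows because $X_0$ and $x_0$ have the same moments up to degree $k$. ∎

### 3.3. Closures follow perturbed solutions

Say that $x$ is *$\delta$-connected* to $x'$ if some $\delta$-polygon of duration in $[t_1-t_0,\,t_1-t_0+\delta]$ starts within distance $\delta$ of $x$ and ends within distance $\delta$ of $x'$.

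The next result requires no regularity of $f$. Its proof enlarges the dynamics before mollifying, a device familiar from converse Lyapunov theory [14].

**Proposition 2.** *Let $CrR/k\le\delta\le1$ and $D\ge1$. Let $g_0,g_1\colon\mathbb R^n\to[0,1]$ be Borel functions, with $g_0=0$ for $|x|>D$. Suppose that $g_0(x)\le g_1(x')$ whenever $x$ is $\delta$-connected to $x'$. Then*

$$
\mathbb Eg_1(X_{t_1})\ge\mathbb Eg_0(X_{t_0})-CD^{n+1}(1+R)(r/\delta)^{n+2}e^{-r}.
$$

*Proof.* For $s>0$, let $G(s,x)$ be the supremum of $g_0(\xi)$ over all $\xi$ for which some $\delta$-polygon of duration $s$ starts at distance less than $\delta$ from $\xi$ and ends at $x$. The empty supremum is zero. The defining inequalities are strict, so $G$ is lower semicontinuous. By linear growth, $G(s,x)=0$ for $s\le T+1$ and $|x|>CD$.

Let $\chi$ be the $(r+n+3)$-fold convolution of the uniform density on a centered cube of side $2h$, where $h=\delta/(2\sqrt n(r+n+3))$. It is supported in $|z|\le\delta/2$, and its derivatives of order $i\le r+n+2$ have $L^1$ norm at most $h^{-i}$. Let $\chi_0$ be a fixed smooth probability density, rescaled to have support in $(0,c\delta/D)$. Put

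$$
u(t,x)=\iint G(t-t_0+s,x+z)\,\chi_0(s)\chi(z)\,ds\,dz .
$$

Let $v\in F(x)$ and $|z|\le\delta/2$. A polygon ending at $x+z$ can be continued with velocity $v$ for a short time that does not depend on $z$. Hence $\mathcal Du\ge0$.

For $|x|\le D$ and $s<c\delta/D$, the segment of duration $s$ and velocity $v$ that ends at $x+z$ stays at distance less than $\delta$ from $x$. Hence $u(t_0,\cdot)\ge g_0$. The hypothesis gives $u(t_1,\cdot)\le g_1$. Apply Lemma 2(a) with $A=CD/\delta$. ∎

This gives the following criterion, which is the counterpart for closures of the superposition principle.

**Corollary 1.** *Fix $\sigma$. Every sequence of closures with $N\to\infty$ satisfies $W_1(X_t,x(t))\to0$ for all $t$ if and only if the solution on $[0,T]$ is unique for almost every initial value.*

*Proof.* Assume uniqueness almost everywhere. Fix $t$, $\varepsilon>0$ and a 1-Lipschitz $g$ with values in $[0,1]$. Choose a compact set $K$ of initial values $\xi$ with unique solutions $x(\cdot;\xi)$ such that $\mathbb P(x_0\notin K)\le\varepsilon$. By compactness, for small $\delta$ every point within $\delta$ of $\xi\in K$ is $\delta$-connected over $[0,t]$ only to points within $\varepsilon$ of $x(t;\xi)$. Proposition 2 therefore applies to $g_1=g$ and

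$$
g_0(x)=\sup_{\xi\in K}\big(g(x(t;\xi))-\varepsilon-|x-\xi|/\delta\big)_+ .
$$

By (5) we may take $k=N$, $R=C\sqrt N$ and $r=\lfloor c\delta\sqrt N\rfloor$, so the error term tends to zero. The method of moments gives $X_0\to x_0$ in law. Thus $\liminf\mathbb Eg(X_t)\ge\mathbb Eg(x(t))-2\varepsilon$. Applying this also to $1-g$ gives convergence in law. Bounded second moments then give convergence in $W_1$.

Conversely, suppose uniqueness fails on a set of positive measure. Then, for some rational $t$ and some coordinate, the largest and smallest reachable values differ on a set of positive measure. Measurable selections of maximizing and minimizing solutions give two closures of every order with different means. ∎

## 4. Lower bounds for scalar piecewise constant systems

### 4.1. The rate in the order

We first use the dynamics of [2, Example 1].

**Theorem 1.** *Let $f=3$ for $x<0$ and $f=1$ for $x>0$, and let $\mu_0=0$. For every even $N$ and every $\sigma$, there is a closure of order $N$, with $X_0$ exactly normal, such that*

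$$
\mathbb EX_t-\mathbb Ex(t)\ge c\,\sigma/\sqrt N\qquad\text{for all }t\ge2\sigma,
$$

*where $c>0$ is an absolute constant.*

*Proof.* By scaling, let $\sigma=1$. For a standard normal $\omega$, define $G(x)=\mathbb E[\omega^Ne^{i\omega x}]/\mathbb E\omega^N$. This function is real, $G(0)=1$, and $G''$ is orthogonal to all polynomials of degree at most $N$.

The binomial formula gives $\mathbb E(\omega^2+a^2)^m\le(2m-1)!!\,e^{a^2}$. Shift the contour from $\omega$ to $\omega+ix/3$, and use the Cauchy–Schwarz inequality for the odd power $N+1$. This yields

$$
|G(x)|\le e^{-x^2/6},\qquad|G'(x)|\le\sqrt{N+1}\,e^{-x^2/6}.
$$

Introduce the coordinate $y$ by $x=S(y)$, where $S(y)=3y$ for $y<0$ and $S(y)=y$ otherwise. Then $\dot y=1$, and the exact density in $y$ is at least $\phi(3(y-t))$. Let $b$ be a smooth probability density supported in $(0,1)$, and put $w(y)=G'(6S(y))/\sqrt{N+1}$. We add to the exact density the function

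$$
\eta(t,y)=\varepsilon\,\partial_y\!\int_0^tb(s)w(y-t+s)\,ds
=\varepsilon b(t)w(y)-\varepsilon\!\int_0^tb'(s)w(y-t+s)\,ds .
$$

It vanishes at $t=0$ and has integral zero. Since $|w(y)|\le e^{-6y^2}$, we have $|\eta|\le C\varepsilon\phi(3(y-t))$. For a small absolute constant $\varepsilon$, the sum is therefore a probability density.

We have $(\partial_t+\partial_y)\eta=\varepsilon b(t)w'$. The residual in (4) is thus a multiple of $\int p(x)G''(6x)\,dx=0$, and we obtain a closure. For $t\ge1$, integration by parts with $S'=1+2\cdot\mathbf 1_{y<0}$ gives the error of its mean:

$$
\int S\,\eta\,dy=\frac{\varepsilon}{9\sqrt{N+1}}\Big(1-\int b(s)G(18(s-t))\,ds\Big).
$$

For $t\ge2$ the last integral is at most $e^{-54}$. ∎

### 4.2. No fixed order is sufficient

At a switch where the speed decreases, Proposition 1 gives an error $O(\sigma)$ for $N=2$. Where the speed increases, this fails for every $N$. The proof amplifies the highest moment with a very small mass on the switching surface and then passes the gain down, one moment at a time.

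**Theorem 2.** *Let $\kappa>0$, let $f=1$ for $x<0$ and $f=1+\kappa$ for $x>0$, and let $\mu_0=-1$, $T=2$. For every even $N$ there are $\alpha,c>0$, depending on $N$ and $\kappa$, such that for all small $\sigma$ some closure of order $N$ has*

$$
W_1(X_T,x(T))\ge c\,\sigma^{1-\alpha}.
$$

*Proof.* Constants in this proof depend on $N$ and $\kappa$. Measure space and time in units of $\sigma$, and use $z=x-\bar x(t)$ before the nominal switch. The surface is at $z=d$, where $d$ decreases from $1/\sigma$ at unit speed. The velocity is $0$ to its left and $\kappa$ to its right. On the surface it may take any value in $[0,\kappa]$.

*Reservoirs.* A reservoir of weight $W$ and length $a$ is a mass $W$ spread uniformly over $[-a,0]$. It is at rest while $d>0$. Choose polynomials $q_j$ with $\int_{-1}^0z^iq_j\,dz=\delta_{ij}$ for $0\le i,j\le N$. Subtracting the density $\sum_je_ja^{-j-1}q_j(z/a)$ on $[-a,0]$ lowers the $j$th moment by $e_j$. The reservoir remains nonnegative if

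$$
|e_j|\le cWa^j\quad\text{for all }j. \tag{6}
$$

The exact law contains a reservoir of length $1$ and weight $\phi(1)$, which we call the core. We shall add mass to the exact law and, at every time, cancel the accumulated defects in (4) by such subtractions.

*Stages.* Put $\gamma=\min\{\kappa,1/2\}$ and fix a small $\varepsilon>0$. Define $d_{N+1}=1/\sigma$ and $d_k^{1+\gamma}=\varepsilon^2d_{k+1}^\gamma$. For small $\sigma$ we have $d_{N+1}>\dots>d_1\ge1$, and $d_1=c\sigma^{-\alpha}$ with $\alpha=(\gamma/(1+\gamma))^N$.

For $k=N,\dots,1$, stage $k$ lasts while $d$ falls from $d_{k+1}$ to $d_k$. During this stage, place an atom on the surface, with velocity $\gamma/k$ and weight

$$
w(d)=\varepsilon^3d_{k+1}^\gamma\,d^{-k-\gamma}.
$$

At the end of the stage, add a reservoir of length $d_k$ and weight $W_k=\varepsilon w(d_k)=\varepsilon^2d_k^{1-k}$. At the same time, multiply the weight of the atom by $1-\varepsilon(-1)^k/(k+1)$. Together these two operations preserve the $k$th moment. From then on, let the atom follow the exact dynamics.

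*Defects.* During the stage, the defect in the $j$th moment equation accumulates at the rate $(k-j)(1+\gamma/k)\,wd^{j-1}$. For $j=k$, the only defect is therefore the initial insertion, of size $\varepsilon^3$. For $j\ne k$, the accumulated defect is at most $C\max wd^j$, including the operations at both ends of the stage. Moreover,

$$
wd^j\le\varepsilon\quad(j<k),\qquad wd^j\le\varepsilon W_{k+1}d_{k+1}^j\quad(j>k).
$$

Cancel the defects with $j\le k$ in the core, and those with $j>k$ in the reservoir created in stage $k+1$. There are only $N$ stages, so (6) holds throughout if $\varepsilon$ is small enough. After stage $1$, propagate the resulting probability distribution exactly. This defines a closure.

The last atom has weight at least $\varepsilon$ and stays at least $d_1$ ahead of $\bar x$. In the original units, $\mathbb E|X_T-\bar x(T)|\ge\varepsilon d_1\sigma$, whereas $\mathbb E|x(T)-\bar x(T)|\le(1+\kappa)\sigma$. ∎

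## 5. Normalization at an intersection of switching surfaces

The closures of Section 4 were designed to be inaccurate. With more than two modes, normalization itself can fail. Consider

$$
\dot x_1=\tfrac1{20}+\mathbf 1_{x_2<0},\qquad\dot x_2=\tfrac1{20}+\mathbf 1_{x_1<0},\qquad\mu_0=-\tfrac{21}{20}(1,1). \tag{7}
$$

Every point is regular. The nominal trajectory crosses the origin at $t=1$, and $\bar x(4)=(0.15,0.15)$. Local Lipschitz dependence on the initial value and the bound on the speed give $\mathbb E|x(4)-\bar x(4)|^2\le C\sigma^2$.

**Theorem 3.** *For every $0<\sigma\le1$, normalization applied to (7) gives each coordinate at $t=4$ a mean greater than $0.23$ and a standard deviation greater than $0.15$.*

*Proof.* By symmetry, the two coordinates have a common mean $m$ and a common variance $s^2$. Let $\varsigma$ be their covariance and put $z=m/s$. The normalized equations, obtained with [2, Lemma 2], are

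$$
\dot m=\tfrac1{20}+\Phi(-z),\qquad\tfrac{d}{dt}s^2=-2\varsigma\phi(z)/s,\qquad\dot\varsigma=-2s\phi(z).
$$

Hence $s^2=\sigma^2\cosh\vartheta$ and $\varsigma=-\sigma^2\sinh\vartheta$, where $\vartheta(0)=0$ and $\dot\vartheta=2\phi(z)/s$. The solution exists for all times, and

$$
s\dot z=\tfrac1{20}+\Phi(-z)-z\phi(z)\tanh\vartheta\le1.3 .
$$

It follows that $\dot\vartheta\ge(2/1.3)\,\phi(z)\dot z$.

We have $z(0)<-1$. Suppose that $z$ reaches $3/2$ for a first time. At that time $\vartheta\ge(2/1.3)(\Phi(3/2)-\Phi(-1))>1$, and therefore

$$
s\dot z<0.05+0.067-0.194\cdot0.76<0.
$$

This is a contradiction. So $z<3/2$ and $\dot m>0.116$ at all times.

While $m\le0$ we have $\dot m\ge0.55$, which gives $m(2)>0$. Consequently $m(4)>0.232$ and $s(4)>m(4)/1.5>0.15$. ∎

Thus the direct extension of normalization to arbitrarily many modes need not recover the deterministic solution as $\sigma\to0$. By Proposition 1, it does recover it along trajectories that consist of dissipative points, for as long as it is defined.

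## 6. Error bound along regular trajectories

**Theorem 4.** *Let $K$ be a compact set containing $\mu_0$, such that every point of $K$ has a regular solution on $[0,T]$. There is $\beta=\beta(n,f,\mu_0,K,T)$ with the following property. Let $0<\sigma\le1$, let $N$ be even, put $\ell=3+\log(N/\sigma)$, and assume $N\ge\ell^\beta$. Then every closure of order $N$ satisfies*

$$
\sup_{t\in[0,T]}W_1(X_t,x(t))\le\ell^\beta\Big(\frac{\sigma}{\sqrt N}+\mathbb P(x_0\notin K)\Big). \tag{8}
$$

If $\bar x$ is regular, compactness of the solution set and openness of the regular set allow us to take a small ball around $\mu_0$ as $K$. The probability in (8) is then at most $Ce^{-c/\sigma^2}$.

By Section 3, moments of order $k$ and radius $R$ resolve lengths of about $R/k$. We first show that $R$ is of the order of $\sigma\sqrt N$, up to logarithms, for some $k$ not much smaller than $N$. We then compare the closure with the exact flow. Since $\ell\ge3$, constants can be absorbed into powers of $\ell$.

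### 6.1. Concentration around the nominal trajectory

At a crossing, the highest moments can grow by a power of $1/\sigma$, as in Theorem 2. The proof below repeatedly discards the upper half of the moments before they affect the lower half. Only $O(\log\ell)$ such steps are needed.

**Lemma 3.** *Let $\bar x$ be regular. There is $\beta_0$ such that, if $N\ge\ell^{2\beta_0}$, some even $k$ with $\ell^{-\beta_0}N\le k\le N$ satisfies $s_k\le\ell^{\beta_0}\sigma\sqrt N$ on $[0,T]$.*

*Proof.* We carry along a pair $(k,\varrho)$ with $s_k\le\varrho$ at the current time, starting from $(N,\sigma\sqrt{n+N})$. A *stage* is a time interval at whose end we obtain a new pair $(k',\varrho')$ with

$$
ck\le k'\le k,\qquad\varrho\le\varrho'\le C\varrho,
$$

and throughout which $s_{k'}\le C\varrho$. Stages are cut off at $T$.

We show that $C\log\ell$ stages cover $[0,T]$, provided that $k\ge C_*\ell$ at the start of each. This proves the lemma: for large $\beta_0$, the total changes in $k$ and $\varrho$ are bounded by a factor $\ell^{\beta_0}$, and $N\ge\ell^{2\beta_0}$ ensures the proviso.

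If $\varrho$ exceeds a fixed $\varrho_0>0$, then (5) makes the entire remaining interval one stage. We may therefore assume $\sigma\le\varrho\le\varrho_0$, with $\varrho_0$ small.

Just before and after a crossing point, $\bar x$ lies off the switching surfaces. The times at which $\bar x$ is not dissipative thus form a closed set of isolated points, and there are finitely many of them. Outside small fixed neighborhoods of these times, Proposition 1 requires only a bounded number of stages.

Fix one such time $t^*$ and its neighborhood $|t-t^*|\le\tau$. For small $c_0$, put $d(t)=c_0|t-t^*|\le1$. By transversality, the open ball of radius $d(t)$ around $\bar x(t)$ lies in one mode. Hence

$$
|V_t-\dot{\bar x}|\le C|Z_t|+C\,\mathbf 1_{|Z_t|\ge d}.
$$

For some constant $\kappa\ge1$ and all even $j\le k$, this gives

$$
\dot m_j\le\kappa j\,|\dot d|\,\big(m_j+d^{\,j-k-1}m_k\big). \tag{9}
$$

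*Step 1: a stage on one side of $t^*$.* Suppose the stage starts at $d=a$, with $\Lambda=a/\varrho\ge e$. Put $\varepsilon=1/(10\kappa)$. Let the stage last while $a\Lambda^{-\varepsilon}\le d\le a\Lambda^\varepsilon$ and $|t-t^*|\le\tau$.

Taking $j=k$ in (9) gives $s_k\le\varrho\Lambda^{2\kappa\varepsilon}\le d$. For $j\le k/2$ we therefore have

$$
d^{\,j-k}m_k=d^{\,j}(s_k/d)^k\le(s_k^2/d)^j\le\varrho^j\Lambda^{-j/2}.
$$

Inserting this in (9) and integrating gives

$$
m_j\le e^{\kappa j}\varrho^j\big(1+\kappa\varepsilon j\Lambda^{-j/2}\log\Lambda\big)\le(b\varrho)^j,\qquad b=2e^\kappa .
$$

So this is a stage, with $\varrho'=b\varrho$ and with $k'$ the largest even integer not exceeding $k/2$.

*Step 2: approach.* Before $t^*$, Step 1 replaces $\Lambda$ by $\Lambda^{1-\varepsilon}/b$. Since $\log\Lambda\le\ell$, we reach $\Lambda<e$ after at most $C\log\ell$ stages. The remaining time to $t^*$ is then at most $C\varrho$, which is one more stage by (5).

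*Step 3: passage.* Suppose $s_k(t^*)\le\varrho$. Put $t_1=t^*+A\varrho$, where $A$ is a large constant and $A\varrho_0\le\tau$. By (5), $s_k\le R=CA\varrho$ on $[t^*,t_1]$.

By Lemma 1, points within $3\varrho$ of $\bar x(t^*)$ are $\varrho$-connected only to points within $C_1\varrho$ of $\bar x(t_1)$. The constant $C_1$ does not depend on $A$. Apply Proposition 2 to the indicator functions of these two balls, with $\delta=\varrho$ and $r=\lfloor ck/A\rfloor$. Together with Markov's inequality, this gives

$$
\mathbb P(|Z_{t_1}|>C_1\varrho)\le3^{-k}+e^{C\ell-r}\le e^{-r/2},
$$

if $C_*$ is large enough in terms of $A$. For $j\le k/2$, the Cauchy–Schwarz inequality yields

$$
m_j(t_1)\le(C_1\varrho)^j+R^je^{-r/4}.
$$

Take the largest even $j\le\min\{k/2,\ r/(4\log(R/\varrho))\}$. Then $j\ge ck$, with $c$ depending on $A$, and $s_j(t_1)\le(C_1+1)\varrho$. This is a stage, after which $\Lambda=c_0A/(C_1+1)$. We fix $A$ so that $\Lambda\ge b^{2/\varepsilon}$, and then choose $\varrho_0$ and $C_*$.

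*Step 4: departure.* Step 1 now replaces $\Lambda$ by $\Lambda^{1+\varepsilon}/b\ge\Lambda^{1+\varepsilon/2}$. Since $\log\Lambda\le\ell$ always holds, we reach $t^*+\tau$ after at most $C\log\ell$ stages. ∎

### 6.2. Comparison with the exact flow

Take $k$ and $R=\ell^{\beta_0}\sigma\sqrt N$ from Lemma 3. Put

$$
r=\lceil C_2\ell\rceil,\qquad\delta=\ell^{\beta_1}\sigma/\sqrt N .
$$

We choose $C_2$, then $\beta_1$, then $\beta$ sufficiently large. Then $r\le k$, the number $\delta$ is smaller than any prescribed constant, and $h=\delta/(Cr^2)$ is admissible in Lemma 2. In each application of Lemma 2 and Proposition 2 below, the error term is at most $e^{C\ell-r/2}\le\delta$.

**Lemma 4.** *Every regular point has a ball $B$ centered at it and a time $\tau>0$ with the following property. Let $0\le t_1-t_0\le\tau$, and let $g\ge0$ be Lipschitz and supported in $B$. Then the rule $Pg(y(t_0))=g(y(t_1))$, for solutions $y$, defines a function $Pg\ge0$ supported in $2B$. It satisfies $\|Pg\|\le C\|g\|$ and*

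$$
\mathbb Eg(X_{t_1})\ge\mathbb E\,Pg(X_{t_0})-C\ell\delta\|g\| .
$$

*Proof.* Let $\|g\|=1$. Choose $B$ of radius $\vartheta$ with $5B\subset U$, and $\tau\le1/2$ with $\tau\sup_U|F|\le\vartheta$. Solutions starting outside $2B$ end where $g=0$. Those starting in $3B$ stay in $4B$, are unique, and depend Lipschitz continuously on the initial value. This proves the statements about $Pg$.

At a crossing point, Lemma 1 shows that $g_0=(Pg-C\delta)_+$ and $g_1=g$ satisfy the hypothesis of Proposition 2. The claim follows.

At a dissipative point we construct a test function directly. Let $y_1,\dots,y_J$ be the solutions starting at time $t_0$ from a $\delta$-net of $2B$, with $J\le C\delta^{-n}$. They stay in $3B$. Define

$$
d_j=\sqrt{\delta^2+(x-y_j(t))^\top M(y_j(t))(x-y_j(t))},\qquad
w_j=g(y_j(t_1))-be^{\lambda(t_1-t)}d_j .
$$

By (3), a sufficiently large constant $\lambda$ gives $\mathcal Dw_j\ge0$ on $U$. Choose $b$ such that $bd_j\ge\max\{1,2/\vartheta\}|x-y_j|$. The smoothed maximum

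$$
w=\delta\log\Big(\frac1J\sum_{j}e^{w_j/\delta}\Big)
$$

satisfies $\mathcal Dw\ge0$ on $U$, and $\max_jw_j-C\ell\delta\le w\le\max_jw_j$. In particular, $w\le-1$ outside $4B$.

Let $\Theta$ vanish on $(-\infty,0]$, and let $\Theta''$ be a probability density supported in $[0,1]$ whose $i$th derivative is bounded by $C^{i+1}(i!)^2$. Put $u=\delta\,\Theta(w/\delta)$. Then $u$ is supported in $4B$ and $\mathcal Du\ge0$ everywhere. Since $w_+-\delta\le u\le w_+$, we obtain

$$
u(t_1,\cdot)\le g,\qquad u(t_0,\cdot)\ge Pg-C\ell\delta .
$$

The first inequality uses $\operatorname{Lip}g\le1$. The second uses the nearest point of the net.

It remains to bound derivatives. For real $x\in U$ and complex $|\zeta|\le c\delta$, each $d_j$ is holomorphic at $x+\zeta$, with $|d_j(x+\zeta)-d_j(x)|\le C|\zeta|$. For small $c$, passing from $x$ to $x+\zeta$ multiplies every $e^{w_j/\delta}$ by a factor within $1/2$ of $1$. The same is then true of their sum. Thus $w$ and $\partial_tw$ are holomorphic there, with $|w(x+\zeta)-w(x)|\le\delta$ and $|\partial_tw|\le C$, independently of $J$.

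Apply Cauchy's estimates in the variable $x/\delta$. Derivative bounds of the form $C^{i+1}(i!)^2$ are preserved under products and composition, with a different $C$ [15, §1.4]. The $i$th spatial derivatives of $u$ and $\partial_tu$ are therefore bounded by $C(i!)^2(C/\delta)^i$. Lemma 2(a), with $A=C$ and $h=\delta/(Cr^2)$, completes the proof. ∎

*Proof of Theorem 4.* The trajectories starting in $K$ fill a compact set $\Gamma$ of regular points. Cover $\Gamma$ by finitely many balls $B_i$ from Lemma 4. Choose Lipschitz functions $\chi_i\ge0$, supported in $B_i$, with $\sum_i\chi_i\le1$ everywhere and $\sum_i\chi_i=1$ on $\Gamma$.

Let $\tau$ be the smallest of the corresponding times. For a step of length at most $\tau$ and for $g\ge0$, put $Qg=\sum_iP(\chi_ig)$. Then $Qg\ge0$, $\|Qg\|\le C\|g\|$, and

$$
\mathbb Eg(X_{t_1})\ge\mathbb E\,Qg(X_{t_0})-C\ell\delta\|g\|.
$$

Moreover, $Qg(y(t_0))=g(y(t_1))$ along every solution $y$ starting in $K$.

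Divide $[0,t]$ into $\lceil T/\tau\rceil$ equal steps and iterate. The function obtained at time zero has support in a fixed ball and norm at most $C\|g\|$. Mollify it with the kernel $\chi$ from Proposition 2, which changes it by at most $C\delta\|g\|$, and apply Lemma 2(b). For $g\ge0$ with $\|g\|\le1$, we obtain

$$
\mathbb Eg(X_t)\ge\mathbb Eg(x(t))-\mathbb P(x_0\notin K)-C\ell\delta . \tag{10}
$$

Finally, let $g$ be 1-Lipschitz with $g(\bar x(t))=0$, and let $g_H$ be its truncation to $[-H,H]$. Apply (5), with an even order in $[\ell,\ell+2]$, to the closure and to the exact solution. For a suitable $H=C\sqrt\ell$, truncation then changes both expectations by at most $He^{-\ell}\le H\sigma/N$. Applying (10) to $(H\pm g_H)/(2H)$ gives

$$
W_1(X_t,x(t))\le C\sqrt\ell\,\big(\ell\delta+\mathbb P(x_0\notin K)+\sigma/N\big).
$$

This is (8) for large $\beta$. ∎

## 7. Consequence for chance constraints

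Theorem 4 transfers a chance constraint from any closure to the true system.

**Corollary 2.** *Under the assumptions of Theorem 4, let $E$ denote the right side of (8). For every 1-Lipschitz constraint function $g$, every backoff $b>0$ and every $t\in[0,T]$,*

$$
\mathbb P\big(g(x(t))>0\big)\le\mathbb P\big(g(X_t)>-b\big)+E/b .
$$

*Proof.* The function $\min\{1,(1+g/b)_+\}$ lies between the two indicator functions and has Lipschitz constant at most $1/b$. ∎

For example, suppose that $\mathbb P(x_0\notin K)\le\sigma/\sqrt N$. The backoff $b=\sigma N^{-1/4}$ then leaves an excess violation probability of at most $2\ell^\beta N^{-1/4}$. This also holds while the distribution is crossing a surface or has partly collapsed onto one.

## 8. Conclusions

Along regular trajectories, moment equations of polylogarithmic order determine the propagated distribution to an accuracy finer than $\sigma$, whichever realizable closure is used. Above that order, and down to a Gaussian tail term, the worst-case rate over regular systems is $\sigma/\sqrt N$ up to logarithms. Two moments give an error $O(\sigma)$ along dissipative trajectories. No fixed order guarantees this at a scalar switch where the speed increases, and normalization can have an error of order one at an intersection.

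The bounds assume that the closure exists and remains realizable. We have not optimized $\beta$, and the number of moments, $\binom{N+n}{n}$, grows quickly with the dimension. Theorems 1 and 2 concern the worst closure, so particular closures may do better. Convergence of derivatives with respect to controls is not addressed here.
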